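# Relational Graph Convolutional Networks Learn No Logic Beyond Graded Modal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can express many logical rules, yet Morris et al. (2024) found that R-GCNs trained on knowledge graphs had no sound Datalog rule at all. Expressivity theorems do not account for this, because they set weights to exact values, whereas training from a random start typically misses any given set of measure zero. In this paper, we determine which queries a GNN can compute on a set of weights of *positive measure*. Over all depths, widths and patterns of pruned weights, they are exactly the queries of graded modal logic (GML). Hence, for almost all weights, the query computed by a GNN is either definable in GML or undecidable, and no richer effective rule language captures more networks. The upper bound covers sum, mean and max aggregation, directed and undirected message passing, and all non-negative monotone activations of polynomial growth. It fails for signed and for exponential activations. Furthermore, we show that pruning is necessary for learning rules: if the target program ignores one unary and one binary predicate, then almost every unpruned sum-GNN either makes false predictions or has no sound rule.

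## 1 Introduction

Graph neural networks are a standard tool for completing knowledge graphs (KGs), and R-GCN (Schlichtkrull et al. 2018) is the best-known architecture for the task. Since their predictions are hard to interpret, one would like to describe a trained model by logical rules. The rules should at least be *sound*, deriving only facts that the model predicts, and ideally they should be *equivalent* to the model on all inputs.

Equivalent Datalog programs exist for max- and sum-GNNs with non-negative weights (Tena Cucala et al. 2022; 2023), and monotonic GNNs now have an exact logical characterisation (Wałęga and Cuenca Grau 2026). Unrestricted weights behave very differently. Morris et al. (2024) trained R-GCNs to near-perfect accuracy on data generated by simple rules, and verified that no rule was sound for the resulting models. Sound rules appeared only when weights were clamped to zero during training. They named mean aggregation and non-monotonic logics as open directions.

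The theory of expressivity suggests that the logics needed are complicated. Sum-GNNs express all of graded modal logic (GML), and every first-order query they express is in GML (Barceló et al. 2020). However, they also express arithmetic comparisons between counts (Grohe 2023; Nunn et al. 2024; Benedikt et al. 2024). With ReLU activations and messages in both directions, even their satisfiability problem is undecidable (Benedikt et al. 2024). Exact correspondences with GML assume that the query is first-order or monadic second-order definable, or else they cap counting through bounded degree, floating-point saturation (Ahvonen et al. 2024) or bounded aggregation (Cuenca Grau, Feng, and Wałęga 2025). Kuusisto and Lutz (2026) survey these results.

All of this work asks whether *some* choice of weights computes a query. For learning, it matters how many choices do. Related questions have been studied for other models: noise confines recurrent networks to regular languages (Maass and Orponen 1998), and random transformers almost surely fail to compute certain sensitive Boolean functions (Köver et al. 2026). For GNNs, failures to generalise to larger graphs are well documented (Yehudai et al. 2021), but we know of no characterisation of the queries that can be reached with positive probability.

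**Our Contribution** We call a query *attainable* if an architecture computes it on a set of parameters of positive Lebesgue measure. We prove the following.

- The attainable queries are exactly those of GML (Theorem 2). We make no definability assumption and place no cap on degrees, counts or precision. Thus almost every network computes either a GML query or an undecidable one (Corollary 3).
- The counting thresholds in the formula are polynomial in the inverse tolerance of the network to changes in its parameters (Theorem 4).
- With mean aggregation, the usual normalisation in R-GCN, an attainable query depends only on the label of a vertex and the colours of its incident edges (Proposition 12).
- Without pruning, almost every sum-GNN that has a sound rule also makes predictions from irrelevant facts alone (Theorem 15 and Corollary 16). This gives a general theoretical counterpart to the findings of Morris et al.

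These statements hold with probability one after gradient training with permanent pruning, for all but countably many learning rates (Proposition 14).

The main proof has two ingredients. The first is a stability estimate in the spirit of smoothed analysis (Spielman and Teng 2004), which is strong only on graphs with few distinct kinds of vertex. The second turns any counterexample into such a graph, by adapting the exchange argument of Eisenbrand and Shmonin (2006).

## 2 Background

**Datalog** We fix unary predicates $U_1,\dots,U_\delta$ and finitely many binary predicates. A *dataset* is a finite set of facts. A *rule* is a constant-free expression $B_1\wedge\dots\wedge B_n\to H$, where $H$ is an atom, each $B_i$ is an atom or an inequality between distinct variables, and every variable occurs in a body atom. A *program* is a finite set of rules. For a rule or program $\alpha$, the set $T_\alpha(D)$ contains the facts derived from $D$ in one step. A fact is *entailed* by $\alpha$ and $D$ if it is in $D$ or is derived in finitely many steps.

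**Graphs** Let $\mathrm{Col}$ be a finite set of colours with an involution $c\mapsto\bar c$. A *graph* $G$ has a finite vertex set $V$, a labelling $\lambda:V\to\{0,1\}^\delta$, and edge sets $E^c\subseteq V\times V$ such that $E^{\bar c}$ is the converse of $E^c$. Undirected edges correspond to $\bar c=c$. We identify a dataset with its *canonical encoding*, in which constants are vertices, unary facts give the labels, and each binary predicate $R^c$ gives two distinct colours $c,\bar c$.

We write $N_c(v)=\{u\mid(v,u)\in E^c\}$. The *degree* of $G$ is $\max_v\sum_c|N_c(v)|$, and its *orbits* are the orbits of its automorphism group on $V$. A *query* is an isomorphism-invariant map from pointed graphs $(G,v)$ to $\{0,1\}$.

**Graph Neural Networks** A network with $L\ge1$ layers that reads the colours $\Gamma\subseteq\mathrm{Col}$ sets $\mathbf v_0=\lambda(v)$ and computes

$$
\mathbf v_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_{c\in\Gamma}\mathbf B^c_\ell\;\mathrm{agg}_\ell\{\!\{\mathbf u_{\ell-1}\mid u\in N_c(v)\}\!\}\Big).
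$$

Each $\mathrm{agg}_\ell$ is the component-wise sum, mean or max, with value $0$ on the empty multiset. Each activation $\sigma_\ell:\mathbb R\to[0,\infty)$ is non-decreasing and bounded above by a polynomial. Examples are ReLU, truncated ReLU, sigmoid, softplus and step functions. The components of $\mathbf v_\ell$ are called *channels*.

An *architecture over* $\Gamma$ fixes $L$, the dimensions, the aggregations and activations, an output channel $p$, a threshold $t$, and a set of *pruned* matrix entries, which are held at zero. It is *dense* if no entry is pruned. The *parameter vector* $\theta\in\mathbb R^P$ lists all biases and all unpruned entries. The network computes the query $Q_\theta$, where $Q_\theta(G,v)=1$ if and only if $\mathbf v_L[p]\ge t$.

With sum aggregation and one direction of each predicate in $\Gamma$, these are the sum-GNNs of Morris et al. (2024), apart from the growth condition. With mean aggregation and $\Gamma=\mathrm{Col}$, they are normalised R-GCNs with biases. Pruning all the matrices $\mathbf B^c_\ell$ of a layer makes it a feed-forward layer, so multi-layer update functions are covered.

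Channel $i$ of layer $\ell$ takes the value $\sigma_\ell(b+\mathbf w\cdot\mathbf s)$ at $v$. Here $b$ is its bias, $\mathbf w$ lists its unpruned weights, and the *input vector* $\mathbf s=\mathbf s_{\ell,i}(v)$ lists the non-negative quantities that these weights multiply. We write $\langle\mathbf s\rangle=\max(1,\|\mathbf s\|_\infty)$.

**Soundness** The network *predicts* $U_p(a)$ on $D$ if $Q_\theta(D,a)=1$. A rule $r$ with head predicate $U_p$ is *sound* if, for every $D$, all facts in $T_r(D)$ are predicted on $D$.

**Graded Modal Logic** The formulas of $\mathrm{GML}(\Gamma)$ are given by

$$
\varphi::=\top\mid U_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_c^{\ge n}\varphi\qquad(c\in\Gamma,\ n\ge1),
$$

where $\Diamond_c^{\ge n}\varphi$ holds at $v$ if at least $n$ vertices in $N_c(v)$ satisfy $\varphi$. The *depth* of a formula is its nesting depth of diamonds, and its *grade* is the largest $n$ in it.

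## 3 The Attainable Queries of a GNN

In this section, we characterise the queries that do not depend on exact parameter values. For instance, suppose a single layer accepts $v$ when $b+w_1n_1+w_2n_2\ge\frac12$, where $n_i$ counts the neighbours of $v$ satisfying $U_i$. This layer can express $n_1>n_2$, but only on the hyperplane $w_1=-w_2$. In contrast, if $w_2$ is pruned, then it expresses $n_1\ge3$ on an open set of pairs $(b,w_1)$.

**Definition 1.** An architecture *attains* a query $Q$ if $S_Q=\{\theta\in\mathbb R^P\mid Q_\theta=Q\}$ has positive Lebesgue measure.

The set $S_Q$ is Borel, since there are countably many pointed graphs up to isomorphism. Our main result is the following.

**Theorem 2.** *For a query $Q$ and $\Gamma\subseteq\mathrm{Col}$, the following are equivalent.*

1. *Some architecture over $\Gamma$ attains $Q$.*
2. *$Q$ is definable in $\mathrm{GML}(\Gamma)$.*
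3. *For some architecture over $\Gamma$ with sum aggregation and ReLU activations, $S_Q$ has non-empty interior.*

**Corollary 3.** *Fix an architecture and a countable class $\mathcal C$ of queries. For almost every $\theta$, if $Q_\theta\in\mathcal C$ then $Q_\theta$ is definable in GML. In particular, for almost every $\theta$, the query $Q_\theta$ is definable in GML or is undecidable.*

*Proof.* The exceptional set is the union of the sets $S_Q$ for the countably many $Q\in\mathcal C$ outside GML, and each is null by Theorem 2. The decidable queries form a countable class. ∎

Both alternatives occur with positive measure. In the example above, if $w_1>0>w_2$ then the query determines the real number $w_1/w_2$, so it is undecidable for almost all such parameters. For any particular network, including one with rational weights, Theorem 2 says that a query outside GML is destroyed with probability one by arbitrarily small continuous noise.

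We prove a quantitative form of the implication from (1) to (2). Fix an architecture and $W\ge1$. A *cube of radius* $\rho\in(0,1]$ is a set $C=\theta^0+[-\rho,\rho]^P$ contained in $[-W,W]^P$. Probabilities refer to the uniform distribution on $C$. A *constant* is a positive number depending only on the signature, the architecture and $W$. Logarithms are natural.

**Theorem 4.** *There is a constant $K$ such that, if $S_Q$ has probability $\mu>0$ in a cube of radius $\rho$, then $Q$ is defined by a $\mathrm{GML}(\Gamma)$ formula of depth at most $L$ and grade at most $K(\rho^L\mu)^{-2}$.*

A set of positive measure has positive probability in some cube, for some $W$. Hence Theorem 4 shows that (1) implies (2). We prove it in Sections 3.1 and 3.2. Section 3.3 shows that (2) implies (3), and (3) trivially implies (1).

### 3.1 Approximate Covers

We first give a condition under which two graphs receive the same prediction. Intuitively, we copy the vectors computed on one graph onto the other, and ask that every channel then sees nearly the same input as before.

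**Definition 5.** Fix $\theta$ and $\eta\in(0,1]$. Let $\pi$ map the vertices of $G'$ to those of $G$, with $\pi(v')=v$. Give each vertex $u$ of $G'$ the following *borrowed* vectors: $\hat{\mathbf u}_0$ is its own label, and for $\ell\ge1$, $\hat{\mathbf u}_\ell$ is the layer-$\ell$ vector of $\pi(u)$ in $G$. Let $\hat{\mathbf s}_{\ell,i}(u)$ be the input vector formed in $G'$ from the borrowed vectors of layer $\ell-1$. We say that $(G',v')$ *$\eta$-covers* $(G,v)$ *at* $\theta$ if, for some such $\pi$ and all $u,\ell,i$,

$$
\big\|\hat{\mathbf s}_{\ell,i}(u)-\mathbf s_{\ell,i}(\pi(u))\big\|_\infty\le\eta\,\big\langle\mathbf s_{\ell,i}(\pi(u))\big\rangle. \tag{1}
$$

If $\pi$ preserves labels and maps each $N_c(u)$ bijectively onto $N_c(\pi(u))$, then the left-hand side of (1) is zero at $u$.

**Lemma 6.** *There is a constant $K_1$ with the following property. Let $\Delta\ge3$, let $\eta\in(0,1]$, and let $(G,v)$ have degree at most $\Delta$ and at most $\omega$ orbits. For all $\theta\in C$ outside a set of probability at most*

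$$
\eta\,\big(K_1\,\omega\log\Delta\,/\,\rho\big)^L,
$$

*every $(G',v')$ of degree at most $\Delta$ that $\eta$-covers $(G,v)$ at $\theta$ satisfies $Q_\theta(G',v')=Q_\theta(G,v)$.*

The exceptional set does not depend on $G'$, so we may choose $G'$ after choosing $\theta$.

*Proof.* Replace $\sigma_L$ by the indicator of $\sigma_L(x)\ge t$. This is again an admissible activation, and now $Q_\theta(G,v)=\mathbf v_L[p]$. Let $m\ge1$ bound the lengths of the input vectors. By induction on layers and the growth condition, all channel values and inputs in $G$ are at most $\Delta^a$, for a constant $a$.

Let $\psi_\ell(x)=\log(1+\Delta\sigma_\ell(x))$. We define functions of $\theta$ by $\eta_0=0$ and

$$
\varepsilon_\ell=6mW\min(1,\eta+\eta_{\ell-1}),\qquad
\eta_\ell=\max_{u,i}\Big[\psi_\ell\big(z+\varepsilon_\ell\langle\mathbf s\rangle\big)-\psi_\ell\big(z-\varepsilon_\ell\langle\mathbf s\rangle\big)\Big].
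$$

Here $u$ ranges over the vertices of $G$, $\mathbf s=\mathbf s_{\ell,i}(u)$, and $z=b+\mathbf w\cdot\mathbf s$ is the corresponding pre-activation.

*The numbers $\eta_\ell$ are usually small.* Fix $u$, $i$ and the parameters of the layers before $\ell$. This determines $\mathbf s$ and $\varepsilon=\varepsilon_\ell$. Some parameter $\xi$ has coefficient exactly $\langle\mathbf s\rangle$ in $z$: either the bias or the weight of a largest input. Fix all other parameters. The bracket above then equals $f(\xi+\varepsilon)-f(\xi-\varepsilon)$ for a non-decreasing function $f$. On $[-7mW,7mW]$ we have $0\le f\le K'\log\Delta$, for a constant $K'$. If $[x,y]$ is the range of $\xi$ in $C$, then

$$
\int_x^y\big(f(\xi+\varepsilon)-f(\xi-\varepsilon)\big)\,d\xi=\int_{y-\varepsilon}^{y+\varepsilon}f-\int_{x-\varepsilon}^{x+\varepsilon}f\;\le\;2\varepsilon K'\log\Delta .
$$

So the bracket has conditional expectation at most $\varepsilon K'\log\Delta/\rho$. Vertices in the same orbit give the same bracket. Bounding the maximum by a sum over orbits and channels, we obtain

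$$
\mathbb E\,\eta_\ell\le\Lambda\,(\eta+\mathbb E\,\eta_{\ell-1}),\qquad\Lambda=K''\omega\log\Delta/\rho,
$$

for a constant $K''\ge2$. Since $\Lambda\ge 2$, it follows that $\mathbb E\,\eta_\ell\le2\Lambda^\ell\eta$, and that $\eta+\eta_1+\dots+\eta_L$ has expectation at most $5\Lambda^L\eta$. By Markov's inequality,

$$
\eta+\eta_1+\dots+\eta_L<1 \tag{2}
$$

holds outside a set of probability at most $5\Lambda^L\eta$. We take $K_1=5K''$.

*The numbers $\eta_\ell$ bound the errors.* Let $\theta$ satisfy (2), and let $(G',v')$ be as in the statement. We show by induction on $\ell$ that, for each vertex $u$ of $G'$ and each channel $i$, the true and borrowed values satisfy

$$
\big|\log(1+\Delta\mathbf u_\ell[i])-\log(1+\Delta\hat{\mathbf u}_\ell[i])\big|\le\eta_\ell. \tag{3}
$$

For $\ell=0$ the two values coincide. Assume (3) for $\ell-1$. It says that true and borrowed values, each increased by $1/\Delta$, are within a factor $e^{\eta_{\ell-1}}$ of one another.

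Let $y$ be an entry of the true input vector of channel $i$ at $u$, and let $\hat y$ be the corresponding borrowed entry. Then $1+y$ and $1+\hat y$ are also within a factor $e^{\eta_{\ell-1}}$. For a sum of $n\le\Delta$ terms, this follows by adding the $n$ inequalities and then adding $1-n/\Delta\ge0$ to both quantities. For a mean, a maximum or a value of $u$ itself, the bound holds for $1/\Delta+y$ and $1/\Delta+\hat y$, and we add $1-1/\Delta$.

Put $\mathbf s=\mathbf s_{\ell,i}(\pi(u))$. By (1), $1+\hat y\le3\langle\mathbf s\rangle$. Since $\eta_{\ell-1}<1$,

$$
|y-\hat y|\le(e^{\eta_{\ell-1}}-1)(1+\hat y)\le6\eta_{\ell-1}\langle\mathbf s\rangle .
$$

Using (1) again, the true input vector is within $6(\eta+\eta_{\ell-1})\langle\mathbf s\rangle$ of $\mathbf s$ in each entry. By (2), the pre-activations at $u$ and $\pi(u)$ therefore differ by at most $\varepsilon_\ell\langle\mathbf s\rangle$. As $\psi_\ell$ is non-decreasing, (3) follows for $\ell$.

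Finally, the values in layer $L$ are Boolean and $\eta_L<1<\log(1+\Delta)$. Hence (3) forces the outputs at $v'$ and $v$ to be equal. ∎

### 3.2 Critical Templates

We next show that an attainable query cannot distinguish $k$ copies of a subtree from $k+1$ copies, once $k$ is large.

A *tree* is a finite labelled rooted tree of depth at most $L$, in which each edge from a parent to a child has one colour $c\in\Gamma$ and its converse has colour $\bar c$. We regard it as a graph pointed at the root. Its *width* is the largest number of children of a vertex. A *branch at* $u$ consists of a child of $u$, the descendants of that child, and the colour of the edge from $u$. The *type* of a branch is its isomorphism class. Two branches of the same type at $u$ are swapped by an automorphism, so they carry the same channel values.

**Definition 7.** A *template* is a tree $Z$ with one marked vertex other than the root. The tree $Z[n]$ results from replacing the branch headed by the marked vertex with $n$ copies of it. A branch of $Z$ is *free* if it does not contain the marked vertex. For a query $Q$ and $k\ge1$, the template is *$k$-critical* if $Q(Z[k])\ne Q(Z[k+1])$.

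The following lemma is proved by a standard unravelling argument in Appendix A.1.

**Lemma 8.** *If $Q=Q_\theta$ has no $k$-critical template, then $Q$ is defined by a $\mathrm{GML}(\Gamma)$ formula of depth at most $L$ and grade at most $k+1$.*

For the rest of this subsection, let $S_Q$ have probability $\mu>0$ in a cube $C$ of radius $\rho$.

The tree $Z[k]$ is an $O(1/k)$-cover of $Z[k+1]$, but Lemma 6 does not yet help, since the number of orbits may be enormous compared with $k$. The obstacle is real. When messages travel in both directions, removing one branch disturbs all its siblings, and for every $\theta$ one of them may be at a threshold. We therefore first reduce the number of types. Since $Q_\theta$ is the same throughout $S_Q$, a change to a tree preserves $Q$ as soon as it preserves the output for a *single* $\theta\in S_Q$, and we may use a different $\theta$ for each change.

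**Lemma 9.** *There is a constant $K_2$ with the following property. Let $\Delta\ge\max(3,k,(\rho^L\mu)^{-1})$ and $\kappa=\lceil K_2\log\Delta\rceil$. If there is a $k$-critical template of width at most $\Delta$, then there is one of width at most $\Delta$ in which the free branches at each vertex have at most $\kappa$ types.*

*Proof.* Let $Z$ be $k$-critical of width at most $\Delta$, and let $y$ be a vertex whose free branches have more than $\kappa$ types. We reduce the number of these types by deleting some free branches at $y$ and duplicating others. Throughout, $n$ ranges over $\{k,k+1\}$.

*Choice of parameters.* The tree $Z[n]$ has degree at most $\Delta+k+1\le3\Delta$, and so it has at most $(3\Delta)^{L+1}$ vertices. Since $\rho^L\mu\ge1/\Delta$, there is a constant $a_1$ such that, for $\eta=\Delta^{-a_1}$, the probability in Lemma 6 for $Z[n]$ is less than $\mu/2$. Fix $\theta\in S_Q\cap C$ outside both exceptional sets.

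*Two sets of types with nearly equal sums.* To each type $\tau$ of free branch at $y$ we assign a vector $\Phi(\tau)$, with one block of coordinates for each colour. The block for the colour of $\tau$ contains the number $1$, followed by the values of the head of the branch in all channels of layers $0,\dots,L-1$, in both $Z[k]$ and $Z[k+1]$. All other blocks are zero. If $y$ has several copies in $Z[n]$, then automorphisms permute them, so $\Phi(\tau)$ is well defined. Its dimension $\nu$ is a constant, and its entries lie in $[0,\Delta^{a_2}]$ for a constant $a_2$.

For each coordinate, set aside one type that maximises it. More than $\kappa-\nu$ types remain, and there are at most $\Delta$ of them. The sum of $\Phi$ over any subset of the remaining types lies in $[0,\Delta^{a_2+1}]^\nu$. This region is covered by at most $\Delta^{a_3}$ boxes of side $\eta/\Delta$, for a constant $a_3$. None of these constants depends on $K_2$, so we can choose $K_2$ such that $2^{\kappa-\nu}>\Delta^{a_3}$ for all $\Delta\ge3$.

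Two distinct subsets $X$ and $Y$ then have their sums in the same box. After removing their common elements, they are disjoint and satisfy

$$
\Big\|\sum_{\tau\in X}\Phi(\tau)-\sum_{\tau\in Y}\Phi(\tau)\Big\|_\infty\le\eta/\Delta<1. \tag{4}
$$

By the coordinates containing $1$, the sets $X$ and $Y$ have equally many types of each colour. In particular, both are non-empty.

*The exchange.* Let $j\le\Delta$ be the least number of free branches at $y$ of any one type in $X$. Obtain $Z'$ by deleting $j$ free branches at $y$ of each type in $X$ and adding $j$ of each type in $Y$. At least one type disappears, no new type appears, and the width is still at most $\Delta$.

Map $Z'[n]$ to $Z[n]$ by fixing the retained vertices and sending each new branch isomorphically onto an old free branch of its type at the same vertex. This map preserves labels and is bijective on neighbourhoods, except at the copies of $y$. At such a copy, consider the borrowed values of the neighbours of each colour:

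- their number is unchanged;
- their sum, and hence their mean, changes by at most $j\eta/\Delta\le\eta$ in each channel, by (4);
- their maximum is unchanged in each channel, because the types set aside are still present.

So $Z'[n]$ $\eta$-covers $Z[n]$ at $\theta$, and Lemma 6 gives

$$
Q(Z'[n])=Q_\theta(Z'[n])=Q_\theta(Z[n])=Q(Z[n]).
$$

Thus $Z'$ is $k$-critical.

We repeat this step until $y$ has at most $\kappa$ types, and treat the vertices in order of decreasing depth. A step at depth $d$ only deletes and duplicates branches whose vertices have already been treated, and it does not affect the subtrees of the other vertices of depth $d$. The process therefore ends with the required template. ∎

We can now reduce the width of a critical template, one unit at a time, until its criticality contradicts Lemma 6.

**Lemma 10.** *There is a constant $K_3$ such that no template is $k$-critical for $k=\lceil K_3(\rho^L\mu)^{-2}\rceil$.*

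*Proof.* We take $K_3\ge3$ sufficiently large. Suppose that a $k$-critical template exists, and let $\Delta\ge k$ be the least integer such that one exists with width at most $\Delta$. Then $\Delta\ge K_3$ and $\rho^L\mu\ge\Delta^{-1/2}$. Let $Z$ and $\kappa$ be given by Lemma 9.

For $n\in\{k,k+1\}$, each vertex of $Z[n]$ has branches of at most $\kappa+1$ types. Vertices reached from the root through the same sequence of types lie in the same orbit. Hence $Z[n]$ has at most $(\kappa+2)^L$ orbits, and its degree is at most $3\Delta$.

Put $M=(\Delta-1)/\kappa$ and $\eta=2/M$. For large $K_3$ we have $M\ge2$. The probability in Lemma 6 for $Z[n]$ is at most

$$
\frac{K'(\log\Delta)^{L^2+L+1}}{\Delta\,\rho^L}\le\frac{K'(\log\Delta)^{L^2+L+1}}{\Delta^{1/2}}\,\mu<\frac\mu2,
$$

where the constant $K'$ is independent of $K_3$, and the last inequality holds for large $K_3$. Fix $\theta\in S_Q\cap C$ outside both exceptional sets.

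Suppose that a value occurs at least $M$ times in a multiset of non-negative numbers, and that we remove one occurrence. The maximum is unchanged. The sum is multiplied by a factor in $[1-1/M,\,1]$, and the mean by a factor in $[1-1/M,\,1+1/(M-1)]$. So each aggregate changes by at most a fraction $\eta$ of its value.

Now let $T$ be obtained from $Z[n]$ by deleting at most one branch at each vertex, always of a type that occurs at least $M$ times at that vertex in $Z[n]$. By the previous paragraph, the inclusion map shows that $T$ $\eta$-covers $Z[n]$ at $\theta$. Hence $Q(T)=Q(Z[n])$. There are two cases.

If $\Delta=k$, then $k+1\ge M$, so $Z[k]$ is obtained from $Z[k+1]$ in this way. This contradicts criticality.

If $\Delta>k$, consider the vertices of $Z$ with exactly $\Delta$ children. Each has at least $\Delta-1$ free branches, and so at least $M$ of one type. Delete one such branch at every such vertex simultaneously. The resulting template $Z'$ has width at most $\Delta-1$ and satisfies $Q(Z'[n])=Q(Z[n])$ for both values of $n$. This contradicts the minimality of $\Delta$. ∎

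Lemmas 8 and 10 prove Theorem 4.

The argument also has a version for bounded degree. Suppose that the parameters in a set of probability $\mu$ agree only on graphs of degree at most $d$. On graphs of degree at most $d/3$, their common query then obeys the same bound on the grade, *independently of $d$*. Indeed, for these graphs Lemma 8 uses no templates if $d/3\le k$, and otherwise uses only templates of width at most $d/3$. Lemmas 9 and 10 then inspect only trees of degree at most $d$.

### 3.3 Attaining Every Formula

For the converse, we follow the subformula construction of Barceló et al. (2020), adding a layer after each step to remove the errors caused by inexact weights.

**Proposition 11.** *Every $\mathrm{GML}(\Gamma)$ query is computed on a non-empty open set of parameters by some architecture over $\Gamma$ with sum aggregation and ReLU activations.*

*Proof.* Fix a small $\varepsilon>0$. A channel *represents* a formula if its value is exactly $0$ where the formula fails, and lies in $[1-\varepsilon,1+\varepsilon]$ where it holds. The input channels represent the $U_i$. Given channels $x$ and $x'$ representing $\varphi$ and $\varphi'$, we compute $y=\mathrm{ReLU}(z)$ in the next layer, with $z$ as follows.

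| Formula | Pre-activation $z$ |
|---|---|
| $\top$ | $-2$ |
| $\varphi$ (copy) | $2-4x$ |
| $\neg\varphi$ | $4x-2$ |
| $\varphi\wedge\varphi'$ | $6-4x-4x'$ |
| $\Diamond_c^{\ge n}\varphi$ | $4n-2-4\sum_{u\in N_c(v)}x(u)$ |

In the layer after that, we compute $\mathrm{ReLU}(1-2y)$. We prune all weights not displayed, and let every displayed weight and bias vary by less than $\varepsilon$.

If $\varepsilon$ is small enough in terms of the grade, then $z<0$ where the new formula holds and $z\ge1$ where it fails. For the last row, this is because $z$ decreases with the sum, which is at least $n(1-\varepsilon)$ in the first case and at most $(n-1)(1+\varepsilon)$ in the second. The second layer therefore outputs its bias in the first case and $0$ in the second, so it represents the new formula. We stack these blocks along the subformulas and set $t=\frac12$. ∎

This completes the proof of Theorem 2. Restricting the aggregation gives smaller classes.

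**Proposition 12.** *The queries attained by architectures over $\Gamma$ that use only max are those definable in $\mathrm{GML}(\Gamma)$ with grade at most $1$. The queries attained using only mean are the Boolean combinations of the formulas $U_i$ and $\Diamond_c^{\ge1}\top$ with $c\in\Gamma$.*

The proof is in Appendix A.2. The upper bound for max is known to hold for all weights (see Kuusisto and Lutz 2026). For mean we use a dilution argument, like the one Morris and Horrocks (2025) give for non-negative weights. Although mean-GNNs with exact weights can detect whether some neighbour satisfies $U_1$ (Schönherr and Lutz 2025), no normalised R-GCN attains the rule $R(x,y)\wedge U_1(y)\to U_p(x)$, however it is pruned.

Finally, neither non-negativity nor the growth condition can be dropped. The examples are in Appendix A.3.

**Proposition 13.** *If the first layer may use the activation $\max(-1,\min(1,x))$, or the activation $e^x$, then some query outside GML is computed on a non-empty open set of parameters.*

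## 4 Consequences for Training

### 4.1 Trained Parameters Avoid Null Sets

A training procedure outputs a random set of pruned entries and a random vector of surviving parameters. We call it *non-degenerate* if, for each set of pruned entries and each null set in the corresponding parameter space, it ends in that null set with probability zero. There are finitely many sets of pruned entries, so Corollary 3 holds with probability one after any such procedure.

Any procedure becomes non-degenerate if it finishes by adding independent noise with a density, however small, to the surviving parameters. Gradient methods usually need no added noise. Consider a network with ReLU hidden layers, trained as follows.

1. The initial parameters are drawn from a distribution with a density.
2. Step $j$ selects one of finitely many batches and computes a gradient $\mathbf g_j$ by backpropagation. The loss is a real-analytic function of the parameters and the final pre-activations.
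3. The parameters are updated by $\theta\leftarrow\theta-\gamma\,a_j(\mathbf g_1,\dots,\mathbf g_j)$, where $\gamma$ is the learning rate and the $a_j$ are fixed real-analytic maps.
4. After each step, some matrix entries may be pruned permanently. Training stops after finitely many steps.

Batches, pruning and stopping may be chosen adaptively. This covers cross-entropy with weight decay, optimised by stochastic gradient descent, by momentum, or by Adam with its stabilising constant placed under the square root.

**Proposition 14.** *For all but countably many $\gamma$, such a procedure is non-degenerate.*

For plain and stochastic gradient descent, this is essentially due to Crăciun and Ghoshdastidar (2025). Appendix A.4 proves the version stated here. The clamping scheme of Morris et al. does not freeze clamped weights, so our results cover it once final noise is added.

### 4.2 Dense Networks and Sound Rules

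By Proposition 11, a pruned sum-GNN can attain any inequality-free program whose rule bodies are trees rooted at the head variable. We now show that pruning is essential. As in the analysis of unbounded channels by Morris et al., we add many fresh neighbours, but we need no condition on the signs of the weights.

Fix $c\in\Gamma$ and a unary predicate $U_q$. Let $F_n$ be the graph with $n$ vertices, each labelled only by $U_q$, in which all pairs, including loops, are joined in the colours $c$ and $\bar c$. All its vertices receive the same output, which we write $Q_\theta(F_n)$. Let $G+F_n$ be the disjoint union of $G$ and $F_n$, with each vertex of $G$ joined to each vertex of $F_n$ in both colours.

**Theorem 15.** *For a dense architecture with sum aggregation, there is a constant $K$ with the following property. Let $n\ge g\ge2$. For all $\theta$ in a cube of radius $\rho$, outside a set of probability at most $Kg(\log n/\rho)^L/n$, every $(G,v)$ with at most $g$ vertices satisfies*

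$$
Q_\theta(G+F_n,v)=Q_\theta(F_n).
$$

*Proof.* Let $\mathbf h_\ell$ be the common layer-$\ell$ vector in $F_n$. As the architecture is dense, every input vector $\mathbf s$ of layer $\ell$ in $F_n$ contains $n\mathbf h_{\ell-1}$. Thus $\langle\mathbf s\rangle\ge n\|\mathbf h_{\ell-1}\|_\infty$.

Map all of $G+F_n$ to one vertex of $F_n$. Every vertex of $G+F_n$ has the same neighbours in $F_n$ as that vertex, and at most $g$ further neighbours of each colour. For $\ell\ge2$, all borrowed vectors of layer $\ell-1$ equal $\mathbf h_{\ell-1}$, so the left-hand side of (1) is at most $g\|\mathbf h_{\ell-1}\|_\infty$. The same bound holds for $\ell=1$, because labels are Boolean and $\|\mathbf h_0\|_\infty=1$.

Hence $(G+F_n,v)$ is a $(g/n)$-cover of $F_n$ at every $\theta$. Apply Lemma 6 with $\omega=1$ and $\Delta=2|\mathrm{Col}|n$. ∎

In the following corollary, $\mathcal P$ plays the role of the ground truth and may be recursive.

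**Corollary 16.** *Consider a dense architecture with sum aggregation. Let $\mathcal P$ be a program whose rule bodies mention neither $U_q$ nor $R^c$, for some $q\ne p$ and $c\in\Gamma$. For almost every $\theta$, at least one of the following holds:*

1. *no rule with head predicate $U_p$ is sound for the network;*
2. *on some dataset $D$, the network predicts a $U_p$-fact that is not entailed by $\mathcal P$ and $D$.*

*Proof.* Suppose both fail for $\theta$, and let $r$ be a sound rule with head $U_p(x)$ and at most $g$ variables, where $g\ge 2$. Replace its variables by distinct constants. This turns its body atoms into a dataset $G$, and $x$ into a constant $a$. The rule derives $U_p(a)$ from $G+F_n$, so $Q_\theta(G+F_n,a)=1$ for all $n$.

On the other hand, no rule of $\mathcal P$ applies to $F_n$, and $F_n$ contains no $U_p$-fact. Hence $Q_\theta(F_n)=0$ for all $n$.

So $\theta$ lies in the exceptional set of Theorem 15 for every $n\ge g$. The probabilities of these sets tend to zero, so their intersection is null. We conclude by taking the union over all $g$ and over countably many cubes covering $\mathbb R^P$. ∎

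In particular, if $\mathcal P$ has a rule with head predicate $U_p$, then non-degenerate training of a dense sum-GNN has probability zero of producing a network equivalent to $\mathcal P$. This holds for every depth and width, and for any amount of data and training time. It applies even to the single rule $U_1(x)\to U_2(x)$, provided that there is a third unary predicate and the network reads some colour.

## 5 Conclusion

We have shown that graded modal logic is exactly the part of a GNN's expressive power that occupies positive volume in parameter space. For the extraction of equivalent rules, this settles the choice of language. Outside a null set, a network that can be captured by any effective formalism, monotonic or not, can be captured by GML. We have also shown that a sum-GNN must be pruned to learn rules exactly in the presence of irrelevant predicates, and that pruning does not rescue mean aggregation.

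Our results have several limitations. They concern exact agreement with a query in real arithmetic, and do not bound accuracy on a test distribution. Attainability does not guarantee that an optimiser will find the required parameters. We assume that biases are trainable and that weights are not tied to one another. Finally, Corollary 16 is stated for the canonical encoding, whereas the experiments of Morris et al. use an encoding of pairs of constants.

Natural next steps are to characterise the attainable queries of networks with global readout, where trees no longer suffice, and of networks with attention or with activations such as GELU.

## A Full Proofs

### A.1 Lemma 8

**Unravelling.** The *unravelling* of $(G,v)$ is the tree whose vertices are the walks $(v_0,c_1,v_1,\dots,c_j,v_j)$ with $j\le L$, $v_0=v$, $c_i\in\Gamma$ and $v_i\in N_{c_i}(v_{i-1})$ that never backtrack, meaning that $(c_{i+1},v_{i+1})\ne(\bar c_i,v_{i-1})$. A walk has the label of its endpoint. Its extension by $(c,u)$ is a child of colour $c$.

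For a walk of length $j<L$ and $c\in\Gamma$, taking endpoints is a bijection from its $c$-neighbours to $N_c(v_j)$, since the parent replaces the one forbidden extension. By induction on $\ell$, a walk of length $j$ has the same layer-$\ell$ vector as its endpoint whenever $j+\ell\le L$. So $Q$ takes the same value on $(G,v)$ and on its unravelling.

**Capping.** To *cap* a tree, we treat its vertices in order of decreasing depth, deleting branches until no type occurs more than $k$ times at a vertex. Each deletion removes one of at least $k+1$ identical branches, and so passes from $Z[k+1]$ to $Z[k]$ for some template $Z$. Since no template is $k$-critical, capping preserves $Q$.

Let $\tau_j(u)$ be the capped unravelling of depth $j$ from $u$. We have shown that $Q(G,v)=Q(\tau_L(v))$.

**Definability.** For vertices of arbitrary graphs, let $u\equiv_0u'$ if their labels agree. Let $u\equiv_{j+1}u'$ if $u\equiv_ju'$ and, for each $c\in\Gamma$ and each $\equiv_j$-class, their numbers of $c$-neighbours in that class are equal or both at least $k+1$. By induction, $\equiv_j$ has finitely many classes, each defined by a $\mathrm{GML}(\Gamma)$ formula of depth at most $j$ and grade at most $k+1$. It remains to show that the $\equiv_L$-class of $v$ determines $\tau_L(v)$.

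For $c\in\mathrm{Col}$ and $y\in N_c(u)$, define $\tau_j(u;c,y)$ like $\tau_j(u)$, but with the first step $(c,y)$ forbidden. We claim that it is determined by $c$ and the $\equiv_j$-classes of $u$ and $y$. This is clear for $j=0$.

The branches at the root of $\tau_{j+1}(u;c,y)$ are the trees $\tau_j(u';\bar d,u)$, attached with colour $d$, for $d\in\Gamma$, $u'\in N_d(u)$ and $(d,u')\ne(c,y)$, with multiplicities capped at $k$. By induction, each is determined by $d$ and the $\equiv_j$-classes of $u'$ and $u$. The $\equiv_{j+1}$-class of $u$ gives the number of its $d$-neighbours in each $\equiv_j$-class, capped at $k+1$. The colour $c$ and the class of $y$ tell us which of these numbers, if any, to reduce by one. The resulting numbers are known up to the cap $k$, and they determine the capped multiplicities. This proves the claim.

The same argument with no forbidden step applies to $\tau_L(v)$. Hence $Q$ is a union of $\equiv_L$-classes. ∎

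### A.2 Proposition 12

The construction of Proposition 11 remains correct with max in place of sum when $n=1$. It remains correct with mean when $n=1$ and $\varphi=\top$. In both cases the aggregate is $0$ where the diamond fails and at least $1-\varepsilon$ where it holds. So all the stated queries are attained.

**Upper bound for max.** Define $\equiv_j$ as in Appendix A.1, with $k=0$. A maximum depends only on which values occur, so by induction the $\equiv_\ell$-class of $v$ determines $\mathbf v_\ell$. These classes are definable with grade at most $1$.

**Upper bound for mean.** Let $S_Q$ have probability $\mu>0$ in a cube, and take $k$ from Lemma 10. With mean aggregation, all channel values on all graphs are bounded by a constant.

Let $T$ and $T'$ be trees whose roots have the same label and the same set of colours on their edges to children. Let $T_{a,b}$ have a root with this label, $a$ copies of each root branch of $T$, and $b$ copies of each root branch of $T'$.

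Embed $T$ into $T_{n,k}$. The embedding preserves labels and is bijective on neighbourhoods except at the root. For each colour present at the root of $T_{n,k}$, a fraction $O(1/n)$ of the children come from $T'$, and the $n$ copies of each child from $T$ carry equal values. The borrowed means at the root of $T$ therefore differ from the means in $T_{n,k}$ by $O(1/n)$. So $T$ is an $O(1/n)$-cover of $T_{n,k}$ at every $\theta$ in the cube.

The tree $T_{n,k}$ has degree $O(n)$ and at most $|T|+|T'|$ orbits. The probability in Lemma 6 is thus $O((\log n)^L/n)$, which is less than $\mu$ for large $n$. Hence $Q(T)=Q(T_{n,k})$. As no template is $k$-critical, deleting copies one at a time gives $Q(T_{n,k})=Q(T_{k,k})$.

By symmetry, $Q(T')=Q(T_{k,k})$ as well. Passing to unravellings, $Q(G,v)$ depends only on $\lambda(v)$ and on the set of $c\in\Gamma$ with $N_c(v)\ne\emptyset$. ∎

### A.3 Proposition 13

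In both examples, aggregation is by sum, the later layers use ReLU, and $t=\frac12$. Weights that are not displayed are pruned. All biases and displayed weights may vary by a sufficiently small amount.

**Signed activation.** Let $x$ be the input channel for $U_1$. The channel $h=\sigma_1(4x-2)$ is exactly $1$ where $U_1$ holds and exactly $-1$ elsewhere. The sum $\sum_{u\in N_c(v)}h(u)$ is therefore an integer, and applying ReLU to it in the second layer accepts $v$ exactly when more than half of its $c$-neighbours satisfy $U_1$. A formula of grade $k$ cannot distinguish a star with $k$ neighbours of each kind from one with an extra $U_1$-neighbour.

**Exponential activation.** Take colours $c$ and $d\notin\{c,\bar c\}$, and let $n(v)$ count the $d$-neighbours of $v$ satisfying $U_1$. The first layer computes $h(v)=\exp(2n(v))$ and $o(v)=\exp(0)$. The second computes

$$
y_1=\mathrm{ReLU}\Big(3h(v)-\sum_{u\in N_c(v)}h(u)\Big),\qquad y_2=\mathrm{ReLU}\Big(4\sum_{u\in N_c(v)}o(u)-6\Big),
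$$

and the output is $\mathrm{ReLU}(1-2y_1-2y_2)$.

If $v$ has no $c$-neighbour, then $y_1\ge1$. If it has at least two, then $y_2\ge1$. Suppose it has exactly one, $u$, so that $y_2=0$. The perturbed parameters of the first layer are shared by $u$ and $v$. Hence $n(u)>n(v)$ gives $h(u)\ge7h(v)$ and $y_1=0$, while $n(u)\le n(v)$ gives $h(u)\le h(v)$ and $y_1\ge1$.

The network thus accepts $v$ exactly when it has a unique $c$-neighbour $u$ and $n(u)>n(v)$. A formula of grade $k$ cannot distinguish the trees in which the $d$-neighbours are $U_1$-labelled leaves, $n(v)=k$, and $n(u)$ is $k$ or $k+1$. ∎

### A.4 Proposition 14

The *history* of a run records the number of steps and, for each step, the batch, the pruned entries, and the linear piece that backpropagation uses at every ReLU and max. There are countably many histories.

Fix a history, and carry out the recorded operations for arbitrary initial parameters $\theta$ and learning rate $\gamma$. With the linear pieces frozen, the pre-activations are polynomials in the parameters. The final surviving parameters are therefore given by a real-analytic map $\Psi(\theta,\gamma)$ on $\mathbb R^P\times\mathbb R$. Moreover, $\Psi(\cdot,0)$ is the projection onto the surviving coordinates.

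Let $J(\theta,\gamma)$ be the Jacobian determinant of $\Psi$ with respect to those coordinates of $\theta$. It is analytic and $J(0,0)=1$, so $J(0,\gamma)$ vanishes for only countably many $\gamma$. Exclude these values for all histories.

For any remaining $\gamma$, the analytic function $J(\cdot,\gamma)$ is not identically zero, so its zero set is null. Outside that set, $\Psi(\cdot,\gamma)$ is a submersion, and hence is locally a projection composed with a diffeomorphism. Preimages of null sets under $\Psi(\cdot,\gamma)$ are therefore null.

A run that ends in a given null set must start in its preimage under the map $\Psi(\cdot,\gamma)$ of some history. The union of these countably many preimages is null, and the initial distribution has a density. ∎
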